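# Learning Uniform Mixtures of Gaussians with a Maximum-a-posteriori Oracle Takes Superpolynomially Many Samples at Separation $o(\sqrt{\ln k})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much separation is needed to learn a mixture of $k$ spherical Gaussians when an oracle names the most likely component of any point. For equal weights, unit variances, constant accuracy and dimension $O(\ln k)$, the algorithm of [Mahalanabis 11] works at separation $O(\sqrt{\ln k})$. We show that in this setting, at separation $o(\sqrt{\ln k})$, every algorithm needs $k^{\omega(1)}$ samples in the worst case, even with unlimited oracle calls at arbitrary points. The proof constructs two separated point sets that are far from each other, yet have exactly the same Voronoi diagram and the same moments up to degree $\Omega(\ln k)$. If the weights may differ by a factor of 2, we obtain the larger bound $\exp(\Omega((\ln k/\ln\ln k)^2))$ at constant separation.

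## 1 Introduction

Side information can make a mixture of Gaussians much easier to learn. If each sample carries the name of the component that generated it, no separation between the components is needed. An expert who sees only the sample can do no more than name its most likely component. [Mahalanabis 11] modelled such an expert as a maximum-a-posteriori oracle, MAP, and used it to learn balanced mixtures of $k$ spherical Gaussians in $\mathbb R^d$ to constant accuracy at separation $O(\sqrt{\ln(dk)})$. In this paper we show that the dependence on $k$ has the best possible order for learners that use polynomially many samples, even for equal weights and unit variances.

Two limitations are noted in [Mahalanabis 11]. A heavy component can hide nearly concentric light ones from the oracle. Also, by Remark 8 there, the separation is needed if MAP is to agree with the true label as often as that analysis requires. Neither observation rules out a learner that works from the boundaries between the labels.

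Without an oracle the threshold is known. [Moitra 10] proved an exponential lower bound at very small separation. [Regev 17] showed that polynomially many samples suffice at separation $C\sqrt{\ln k}$ for a large constant $C$ (see also [Kwon 20]), and do not suffice at $o(\sqrt{\ln k})$. [Qiao 22] nearly determined the threshold in low dimension. The lower bounds of [Regev 17, Qiao 22] are the closest to ours. They find two sets of centres with nearly or exactly equal moments, by the pigeonhole principle and the Borsuk–Ulam theorem respectively. These arguments need many free parameters and do not control the labels.

The oracle removes almost all of this freedom. With equal weights and variances, MAP is the Voronoi diagram of the centres. The centres of adjacent cells are mirror images in their common facet, a fact that underlies methods for recovering points from their diagram [Ash 85, Schoenberg 03]. So the diagram and one centre determine all the others, and at most $d$ of the $dk$ coordinates remain unknown. One might therefore expect the oracle to make learning easy. We build a diagram whose centres can slide together without changing any cell, such that two positions of the slide have the same low-degree moments.

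Section 2 gives the model and the results. Section 3 contains the constructions and proofs, and Section 4 discusses what remains open.

## 2 Summary of Contributions

### 2.1 Learning with the Entire Oracle

Let $N_u$ be the Gaussian density with mean $u\in\mathbb R^d$ and covariance $I_d$. A mixture $\mu=\sum_{i=1}^k w_iN_{u_i}$ is *uniform* if all $w_i=1/k$. A point set, or a mixture with these centres, is *$\Delta$-separated* if $\|u_i-u_j\|\ge\Delta$ for $i\neq j$. The oracle is
$$\mathrm{MAP}(x)=\operatorname*{argmax}_i\ w_iN_{u_i}(x).$$
Two mixtures are *MAP-equivalent* if they have the same set of maximizers at every $x\in\mathbb R^d$.

In [Mahalanabis 11] the learner may call MAP on its samples. It must output estimates with
$$\|\hat u_i-u_i\|\le\varepsilon\quad\text{and}\quad|\hat w_i-w_i|\le\varepsilon w_i\quad\text{for all } i,\tag{1}$$
where $\varepsilon<1/10$. We make its task easier. It is given the variances and the whole function MAP, it has unlimited time, and it need only achieve (1) up to relabelling.

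We use the usual two-point argument. Suppose that $\mu,\mu'$ are MAP-equivalent and that no output is correct for both. A learner that draws $m$ samples and succeeds on each with probability $2/3$ distinguishes their $m$-fold products with advantage $1/3$. Hence
$$m\ \ge\ \frac1{3\,d_{TV}(\mu,\mu')},\qquad\text{where } d_{TV}(\mu,\mu')=\tfrac12\int|\mu-\mu'|.\tag{2}$$

### 2.2 Lower Bounds for Mixtures of Gaussians

**Theorem 1.** *There is a constant $\kappa>0$ such that the following holds for every integer $K$ and every $1\le\Delta\le\kappa\sqrt{\ln K}$. Put $\Lambda=\ln\big((\ln K)/\Delta^2\big)$. For some $k\in[K,2K]$ and $d\le\ln K$, there are $\Delta$-separated uniform mixtures $\mu=\frac1k\sum_i N_{u_i}$ and $\mu'=\frac1k\sum_i N_{u_i'}$ in $\mathbb R^d$ such that*

*(a) they are MAP-equivalent, and under either mixture every MAP label has probability at least $k^{-2}$;*

*(b) $\|u_i-u'_j\|\ge10\Delta$ for all $i,j$;*

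*(c) $d_{TV}(\mu,\mu')\le K^{-\kappa\Lambda}$.*

By (2), a learner needs $\frac13K^{\kappa\Lambda}$ samples to find even one point within distance $\Delta$ of a centre. This is $k^{\omega(1)}$ whenever $\Delta=o(\sqrt{\ln k})$. For uniform mixtures with $d\le\ln k$ and constant $\varepsilon$, the condition in [Mahalanabis 11] is $\Delta\ge(30\sqrt3+o(1))\sqrt{\ln k}$, so its order cannot be improved.

By (a), the difficulty does not come from labels that the learner never sees. By (b), a single sample with its *true* label distinguishes $\mu$ from $\mu'$ with error probability below $10^{-6}$.

Slightly unequal weights allow a simpler construction and a larger bound.

**Theorem 2.** *There is a constant $\kappa>0$ such that the following holds for every even $d$ and every $1\le\Delta\le\kappa\sqrt d$. There are two MAP-equivalent, $\Delta$-separated mixtures of $k\le(d/\Delta^2)^{d/2}$ unit Gaussians in $\mathbb R^d$, each with $w_{max}\le2w_{min}$, such that no output satisfies (1) for both and $d_{TV}\le\exp(-\kappa d^2/\Delta^2)$.*

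For constant $\Delta$ this gives a lower bound of $\exp(\Omega((\ln k/\ln\ln k)^2))$ samples.

Table 1: Samples needed for constant accuracy with unit variances ($C$ is a large constant)

| | Oracle | Weights | Separation | Samples |
|---|---|---|---|---|
| [Mahalanabis 11] | MAP on samples | equal | $C\sqrt{\ln(dk)}$ | $\tilde O(dk)$ |
| [Regev 17] | none | equal | $C\sqrt{\ln k}$ | $\mathrm{poly}(d,k)$ |
| [Regev 17] | none | equal | $o(\sqrt{\ln k})$ | $k^{\omega(1)}$ |
| Theorem 1 | all of MAP | equal | $o(\sqrt{\ln k})$ | $k^{\omega(1)}$ |
| Theorem 2 | all of MAP | within factor 2 | constant | $e^{\Omega((\ln k/\ln\ln k)^2)}$ |

At separation $\gamma\sqrt{\ln k}$, the exponent in Theorem 1 grows like $\ln(1/\gamma)$, whereas without an oracle [Regev 17] obtain a power of $1/\gamma$. Our constants are not optimized, and $\kappa$ is very small.

## 3 Detailed Results

### 3.1 Notations and Auxiliary Lemmas

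The first lemma is a standard moment comparison (see e.g. [Wu 20] for dimension one).

**Lemma 3.** *Let $\nu,\nu'$ be probability measures on $\{\|u\|\le r\}$ with the same moments up to degree $p$. Then $d_{TV}(\nu*N_0,\nu'*N_0)\le(er^2/p)^{p/2}$.*

**Proof:** We may assume $r^2\le p$. By Cauchy–Schwarz and the identity $\int N_uN_v/N_0=e^{u\cdot v}$,
$$4d_{TV}^2\le\sum_{\ell\ge0}\frac1{\ell!}\Big\|\int u^{\otimes\ell}\,d(\nu-\nu')\Big\|^2\le4\sum_{\ell>p}\frac{r^{2\ell}}{\ell!}\le4\Big(\frac{r^2}p\Big)^pe^p.\qquad\blacksquare$$

Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $\mathbb T=\{n^{-1/2}(e^{i\theta_1},\dots,e^{i\theta_n})\}$. This is a torus of unit vectors. For a compact set $C$ put $h_C(y)=\max_{c\in C}c\cdot y$, so that $h_{\mathbb T}(y)=n^{-1/2}\sum_l|y_l|$. A finite set $C\subset\mathbb T$ is a *$p$-design* if every polynomial of degree at most $p$ on $\mathbb R^{2n}$ has the same average over $C$ as over $\mathbb T$.

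**Lemma 4.** *If $C$ is a $p$-design and $p>n$, then $\frac12h_{\mathbb T}\le h_C\le h_{\mathbb T}$.*

**Proof:** The upper bound is clear. For the lower bound, write $y_l=|y_l|e^{i\phi_l}$ and take the Riesz product $P(c)=\prod_l(1+\cos(\theta_l-\phi_l))$. It is nonnegative and has degree $n$. Over $\mathbb T$, and hence over $C$, the average of $P(c)$ is 1 and the average of $P(c)\,(c\cdot y)$ is $\frac12h_{\mathbb T}(y)$. ■

We obtain designs from random lattice rules, a classical tool in numerical integration [Sloan 94].

**Lemma 5.** *Let $p>n\ge4$, let $Q\ge2^{n+2}\binom{n+p}n$ be prime, and let $2\le J\le Q$. There are disjoint $p$-designs $D_1,\dots,D_J$ of $Q$ points each whose union is $\eta$-separated, where $\eta=\frac15(JQ)^{-1/n}$.*

**Proof:** Choose $a,a'\in\mathbb Z_Q^n$ independently and uniformly. Put $\psi(v)=n^{-1/2}(e^{2\pi iv_l/Q})_{l\le n}$ and $D_j=\{\psi(ta+ja'):t\in\mathbb Z_Q\}$.

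On $\mathbb T$, a polynomial of degree at most $p$ is a combination of the characters $e^{i\xi\cdot\theta}$ with $\xi\in\mathbb Z^n$ and $\|\xi\|_1\le p$. There are at most $2^n\binom{n+p}n\le Q/4$ of them. For $\xi\ne0$, the character averages to zero on every $D_j$ unless $\xi\cdot a\equiv0 \pmod Q$. Since $p<Q$, this has probability $1/Q$. So the design property fails with probability at most $1/4$.

The points with distinct indices $(t,j)$ and $(t',j')$ are at distance $\|\psi(v)-\psi(0)\|$, where $v=(t-t')a+(j-j')a'$ is uniform. Represent each $v_l$ in $(-Q/2,Q/2)$, so that $|e^{2\pi iv_l/Q}-1|\ge4|v_l|/Q$. By Markov's inequality, the distance is below $\eta$ with probability at most
$$e^n\Big(\mathrm E\,e^{-16v_1^2/(Q\eta)^2}\Big)^n\le e^n\Big(\frac1Q+\frac{\sqrt\pi}4\eta\Big)^n\le(e\eta)^n.$$
Here we used $\eta\ge\frac15Q^{-1/2}\ge2/Q$. There are at most $2JQ$ differences of indices, so separation fails with probability at most $2(e/5)^n<1/4$. ■

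For the rest of this subsection, fix $p>n$ and two $p$-designs $C_0,C_1$. Later $C_1$ will be much larger than $C_0$. Write points of $\mathbb R^{2n+1}$ as $x=(y,z)$ with $z\in\mathbb R$, and put $\|x\|_*=h_{\mathbb T}(y)+|z|$. Define the planar region
$$S=\{(\rho,\zeta):\ 0<\rho/2\le\zeta\le2\rho,\ \ \rho^2+\zeta^2\ge100\}.$$

**Definition 6.** A *ring* consists of a position $q\in S$, a unit velocity $v\in\mathbb R^2$ and a set $C\in\{C_0,C_1\}$. It is *coarse* if $C=C_0$ and *fine* if $C=C_1$. At time $s\in[-1,1]$ its points, indexed by $(c,\pm)$ with $c\in C$, are
$$(\rho c,\pm\zeta),\qquad\text{where }(\rho,\zeta)=q+sv.$$

Each point moves along a line at unit speed, and $\rho,\zeta\ge10/\sqrt5-1>3$ throughout. The points of the ring nearest to $x$ are those that maximize both $c\cdot y$ and $\pm z$, so their indices do not depend on $s$. Their squared distance from $x$ is $\|x\|^2-F^s(x)$, where the *score* $F^s$ is
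$$F^s(x)=2X\cdot(q+sv)-\|q+sv\|^2,\qquad X=(h_C(y),|z|).\tag{3}$$

**Definition 7.** Two rings are *compatible* if, for every $x$, the sign ($-$, $0$ or $+$) of the difference of their scores does not depend on $s$. A *chain* is a finite sequence of rings, with positions $q_0,q_1,\dots$, in which consecutive rings are compatible and $\|q_{\ell+1}\|\le\|q_\ell\|/100$.

Negating all the velocities in a chain gives another chain. The next lemma says that the points of a chain move without changing their Voronoi diagram.

**Lemma 8.** *For every $x$, the indices of the points of a chain nearest to $x$ do not depend on $s$. If $\|x\|_*\ge3\|q_0\|$, these points all lie in the first ring.*

**Proof:** Let $r_\ell=\|q_\ell\|$, and let $F_\ell$ be the score of ring $\ell$ at time 0. Both coordinates of $q_\ell$ lie in $[r_\ell/\sqrt5,r_\ell]$. By Lemma 4,
$$r_\ell\|x\|_*/\sqrt5-r_\ell^2\ \le\ F_\ell\ \le\ 2r_\ell\|x\|_*-r_\ell^2.$$
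If $\|x\|_*\le r_\ell/3$, then $F_\ell\le-r_\ell^2/3<-r_{\ell+1}^2\le F_{\ell+1}$. If $\|x\|_*\ge3r_\ell$, then
$$F_\ell-F_{\ell+1}\ge\big(\tfrac1{\sqrt5}-\tfrac1{50}\big)r_\ell\|x\|_*-r_\ell^2>0.$$
So $F_\ell\ge F_{\ell+1}$ implies $\|x\|_*>r_\ell/3>3r_{\ell+1}$, which implies $F_{\ell+1}>F_{\ell+2}$. The sequence of scores is therefore unimodal, and its maximizers are determined by the signs of consecutive differences. By compatibility, these signs are the same at all times. If $\|x\|_*\ge3r_0$, the sequence is strictly decreasing. ■

Rings of the same kind are compatible when they are mirror images in the $(\rho,\zeta)$ plane. (Compositions of reflections play a similar role for inscribed polytopes with a given normal fan [Manecke 20].) Seven reflections can produce any velocity we like.

**Lemma 9.** *Let $q,q'\in S$ with $\|q'\|\le10^{-14}\|q\|$, and let $v,v'$ be unit vectors. There is a chain of eight coarse rings that starts with $(q,v)$ and ends with $(q',v')$. The same holds for fine rings.*

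**Proof:** Put $q_0=q$ and $q_7=q'$, and let $\theta_0$ be the polar angle of $q$. For a parameter $|t|\le0.3$ and $1\le\ell\le6$, let $q_\ell$ have norm $100^{-\ell}\|q\|$ and angle $\theta_\ell=\pi/4+(-1)^\ell t$. These points lie in $S$, because $\arctan2-\pi/4>0.3$.

Let $v_0=v$, and let $v_{\ell+1}$ be the image of $v_\ell$ under the linear part of the reflection in the perpendicular bisector of $q_\ell$ and $q_{\ell+1}$. Then $q_\ell+sv_\ell$ and $q_{\ell+1}+sv_{\ell+1}$ are mirror images in this fixed line. Neither reaches the line for $|s|\le1$. By (3), the sign of the difference of their scores depends only on the side of the line on which $X$ lies. So we have a chain for every $t$.

It remains to arrange $v_7=v'$. The angle $\phi_\ell$ of $q_\ell-q_{\ell+1}$ is continuous in $t$, and $|\phi_\ell-\theta_\ell|\le\arcsin0.01<0.011$. The $\ell$-th reflection maps the angle $\alpha$ to $2\phi_\ell+\pi-\alpha$. If $v$ has angle $\alpha_0$, then $v_7$ has angle
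$$\pi-\alpha_0+2\sum_{\ell=0}^6(-1)^\ell\phi_\ell=\text{const}+12t+E(t),\qquad|E(t)|\le0.154.$$
As $t$ goes from $-0.3$ to $0.3$, this changes by at least $7.2-0.308>2\pi$. Hence some $t$ gives $v_7=v'$. ■

A chain can also pass from a coarse ring to a fine one.

**Lemma 10.** *Let $\omega=(0,G)$ and $r>1$. Two rings of the form $(\omega+rv,v)$ and $(\omega+rv',v')$ are compatible, even if one is coarse and the other is fine.*

**Proof:** By (3), the score of the first ring is
$$2G|z|-G^2-(r+s)^2+2(r+s)\,v\cdot(X-\omega).$$
The first three terms are the same for both rings. So the difference of the scores is $2(r+s)>0$ times a quantity that does not depend on $s$. ■

### 3.2 Construction and Analysis

The main step is a geometric statement. It is a multidimensional Prouhet–Tarry–Escott problem (cf. [Alpers 07]) over the reals, with a constraint on the Voronoi diagram.

**Theorem 11.** *There is a constant $B\ge1$ such that for all integers $p>n\ge4$ there are points $u_1,\dots,u_k$ and $u'_1,\dots,u'_k$ in $\mathbb R^{2n+1}$, with $k\le e^{Bp}$, such that*

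*(i) both sets are 1-separated and lie in the ball of radius $e^{Bp/n}$ about the origin;*

*(ii) $\operatorname{argmin}_i\|x-u_i\|=\operatorname{argmin}_i\|x-u'_i\|$ for every $x$;*

*(iii) $\|u_i-u'_j\|\ge10$ for all $i,j$;*

*(iv) $\sum_iP(u_i)=\sum_iP(u_i')$ for every polynomial $P$ of degree at most $p$.*

We place many chains side by side, with their first rings in two parallel hyperplanes that move apart. This preserves the diagram but changes the moments. We cancel the change using rings deep inside the chains. They must contain exponentially more points than the outer rings, which is why they are fine.

**Proof:** *Parameters.* Let $H=10^{33}$. Choose a prime $Q$ between $(100H)^p$ and $2(100H)^p$, and put $M=(Q-1)/2$. Since $Q\ge4\cdot8^p$, Lemma 5 applies with $J=2M$. It gives designs $D_1,\dots,D_{2M}$, with $\frac15Q^{-2/n}\le\eta\le\frac15$. Put
$$C_0=D_1,\qquad C_1=D_1\cup\dots\cup D_M,\qquad R=100H/\eta^2.$$
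Both $C_0$ and $C_1$ are $p$-designs, and $|C_1|=M|C_0|$.

*Chains.* Let $f=(10^{16},10^{16})$ and $\omega=(0,10^{19})$. Put $r=\|f-\omega\|$, $v_f=(f-\omega)/r$ and $g=\omega+r(1,0)$. Then $0.999\cdot10^{19}\le r\le10^{19}$. So $g\in S$ and $100\|f\|\le\|g\|\le10^{-14}\|(H,H)\|$.

By Lemma 9 there are coarse chains $\mathcal A^+$ and $\mathcal A^-$ that both start with $((H,H),(0,1))$, and that end with $(g,(1,0))$ and $(g,(-1,0))$ respectively.

Let $o=(10,10)$. A *target* is a pair $\tau=(q,v)$ with $\|q-o\|\le1$ and $\|v\|=1$. Lemma 9 gives a fine chain $\mathcal B_\tau^+$ from $(f,v_f)$ to $\tau$. Let $\mathcal B^-_\tau$ be obtained from it by deleting the last ring and negating all velocities. By Lemma 10 and its time reversal, the concatenations $\mathcal A^+\mathcal B^+_\tau$ and $\mathcal A^-\mathcal B^-_\tau$ are chains.

*Choice of targets.* Let $L=2Hp$. For every univariate polynomial $\varphi$ of degree at most $p$, Lagrange interpolation gives
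$$\varphi(-L)=\sum_{j=0}^p\lambda_j\varphi(j),\qquad\lambda_j=(-1)^j\binom{L+j-1}j\binom{L+p}{p-j}\in\mathbb Z.\tag{4}$$
By Vandermonde's identity, $\sum_j|\lambda_j|\le\binom{2(L+p)}p\le(11H)^p$.

For each of the 16 rings $(q,v)$ of $\mathcal A^+$ and $\mathcal A^-$, counted with multiplicity, and for each $0\le j\le p$, take $|\lambda_j|$ copies of
$$\Big(o+\tfrac jL(o-q),\ -\operatorname{sign}(\lambda_j)\,v\Big).$$
These are targets, because $\|o-q\|\le2H$. List them as $\tau_1,\dots,\tau_T$. We have $T\le16(11H)^p\le M$.

*The point sets.* For $1\le t\le M$ define two chains by
$$(\Gamma_{2t-1},\Gamma_{2t})=\begin{cases}(\mathcal A^+\mathcal B^+_{\tau_t},\ \mathcal A^-\mathcal B^-_{\tau_t})&\text{if }t\le T,\\(\mathcal A^+,\ \mathcal A^-)&\text{otherwise.}\end{cases}$$
For every $j\le2M$ and $c\in D_j$, place a copy of $\Gamma_j$ translated by the *base point* $b=(Rc,0)$. Let $U_s$ be the indexed set of all their points at time $s$. We take $(u_i)=U_1/\eta$ and $(u_i')=U_{-1}/\eta$.

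*Size and property (i).* There are $2MQ$ copies, each with at most 16 rings of at most $2MQ$ points. So $k\le16Q^4$.

Two points of one ring are at least $3\eta$ apart. Points in different rings of one copy have distances from the base point that differ by more than 1. Each copy lies within $2H$ of its base point, and base points are at least $R\eta\ge100H$ apart. So $U_s/\eta$ is 1-separated. It lies within distance
$$(R+2H)/\eta\le102H\cdot125\,Q^{6/n}$$
of the origin. Since $p>n$, a large absolute constant $B$ gives both bounds.

*Property (ii).* Fix $x$. Suppose first that $\|x-b\|_*\le5H$ for some base point $b$, and translate so that $b=0$. A point of any other copy has the form $u=(Rc''-Rc'+\rho c,\pm\zeta)$, with $c,c',c''\in\mathbb T$ and $\rho,\zeta\le2H$. Hence $x\cdot u\le(2R+2H)\|x\|_*$ and $\|u\|\ge R\eta-2H$. It follows that
$$2x\cdot u-\|u\|^2\le20H(R+H)-(R\eta-2H)^2\le(2020-98^2)H^2/\eta^2<-4H^2.$$
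The first ring of the copy at $b$ always has score at least $-4H^2$. So at all times the nearest points belong to this copy, and by Lemma 8 their indices do not depend on $s$.

Otherwise $\|x-b\|_*>5H>3\|(H,H)\|$ for every base point $b$. By Lemma 8, all the nearest points lie in first rings. The union of the first rings is $Y\times\{\pm(H+s)\}$, where $Y\subset\mathbb R^{2n}$ does not depend on $s$. The nearest indices are determined by the points of $Y$ nearest to $y$ and by the sign of $z$, so again they do not depend on $s$.

*Property (iii).* All points move at unit speed, so $\|u_i-u'_i\|=2/\eta\ge10$. Taking $x=u_i$ in (ii) gives $\|u_i-u'_j\|\ge\|u_i-u'_i\|$.

*Property (iv).* Let $P$ have degree at most $p$. With $c,c'$ independent and uniform on $\mathbb T$, put
$$\bar P(\rho,\zeta)=\sum_\pm\mathrm E\,P(Rc'+\rho c,\pm\zeta),\qquad\delta(q,v)=\bar P(q+v)-\bar P(q-v).$$
The function $\delta$ is odd in $v$, and it is a polynomial of degree at most $p$ in $q$.

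Consider a ring $(q,v,C)$ of $\Gamma_j$. Since $D_j$ and $C$ are $p$-designs, the $Q$ copies of this ring contribute exactly $Q|C|\,\delta(q,v)$ to $\sum_{U_1}P-\sum_{U_{-1}}P$. This does not depend on $j$. So the contributions of $\mathcal B_\tau^+$ and $\mathcal B_\tau^-$ cancel, except for the ring $\tau$ itself.

Each of $\mathcal A^\pm$ occurs in $M$ chains, and $|C_1|=M|C_0|=MQ$. Therefore
$$\sum_{U_1}P-\sum_{U_{-1}}P=MQ^2\Big(\sum_{(q,v)\text{ in }\mathcal A^+,\mathcal A^-}\delta(q,v)+\sum_{t=1}^T\delta(\tau_t)\Big).\tag{5}$$
For a ring $(q,v)$ in the first sum, apply (4) to $\varphi(j)=\delta(o+\frac jL(o-q),v)$. Since $\varphi(-L)=\delta(q,v)$, the targets chosen for this ring contribute $-\sum_j\lambda_j\varphi(j)=-\delta(q,v)$. So (5) is zero. Equality of moments is preserved by the scaling. ■

We can now prove the two lower bounds.

**Proof of Theorem 1:** By taking $\kappa$ small, we may assume that $K$ and $\Lambda$ exceed any given constant. Note that $\Lambda\le\ln\ln K$. Put
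$$p=\lfloor(\ln K)/(8B)\rfloor,\qquad n=\lceil4Bp/\Lambda\rceil.$$
Then $4\le n<p$ and $p\ge(\ln K)/(16B)$.

Scale the two sets of Theorem 11 by $\Delta$. Each has $k_0\le K^{1/8}$ points, and they lie within radius $r=\Delta e^{\Lambda/4}$. We have $er^2/p\le16eB\,e^{-\Lambda/2}\le e^{-\Lambda/4}$. By Lemma 3, the two uniform mixtures are at total variation distance at most
$$e^{-p\Lambda/8}\le K^{-\Lambda/(128B)}.$$

Now take the product of each set with $\{\Delta,2\Delta,\dots,\lceil K/k_0\rceil\Delta\}$ in one new coordinate. This preserves the separations, the equality of the Voronoi diagrams and the total variation distance. It gives $k\in[K,2K]$ and
$$d=2n+2\le(\ln K)/\Lambda+4\le(\ln K)/(2\pi).$$
For uniform mixtures MAP names the nearest centre, so the two mixtures are MAP-equivalent.

It remains to bound the probability of a label. The cell of $u_i$ contains the open ball of radius $\Delta/2$ about $u_i$, and hence an open cube of side $\Delta/\sqrt d$. Its mass under $N_{u_i}$ is at least
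$$e^{-\Delta^2/8}\Big(\frac{\Delta^2}{2\pi d}\Big)^{d/2}\ge e^{-\Delta^2/8-d\Lambda/2}\ge e^{-\Delta^2/8-2\Lambda}K^{-1/2}\ge\frac1K.$$
So its mass under $\mu$ is at least $k^{-2}$. The same holds for $\mu'$. ■

**Proof of Theorem 2:** Let $C$ be a maximal 1-separated subset of the unit sphere of $\mathbb R^d$. Then $|C|\le3^d$ and $h_C(y)\ge\|y\|/2$.

For $w\in\{1,2\}$, a *gadget of type $w$* has outer centres $5\Delta C$, each of weight 1, and inner centres $\rho_wC$, each of weight $w$, where
$$\rho_w=4\Delta-\sqrt{\Delta^2+2\ln w}\ \in[2\Delta,3\Delta].$$
At a point $y$, the best centres of either layer are those that maximize $c\cdot y$. The logarithm of the ratio of the best inner to the best outer weighted density is
$$\ln w-(5\Delta-\rho_w)h_C(y)+\tfrac12(25\Delta^2-\rho_w^2)=(5\Delta-\rho_w)(4\Delta-h_C(y)).$$
Its sign does not depend on $w$, and it is negative when $\|y\|>8\Delta$.

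Put $n=d/2$ and $p=\lfloor10^{-8}n^2/\Delta^2\rfloor$. For small $\kappa$ we have $p>n\ge4$. Apply Lemma 5 with $J=2$ and a prime $Q\le2^{n+3}\binom{n+p}n\le8(4ep/n)^n$, so that $\eta\ge n/(110p)$. Let $R=30\Delta/\eta$. To form $\mu$, put a gadget of type 1 at each point of $RD_1$ and a gadget of type 2 at each point of $RD_2$, and normalize the weights. To form $\mu'$, exchange the types.

The two normalizing constants are equal. Both mixtures are $\Delta$-separated, and
$$k=4Q|C|\le32(36ep/n)^n\le(d/\Delta^2)^{d/2}.$$

Suppose $x$ is within $8\Delta$ of the base point of a gadget. The centres of that gadget are then within $13\Delta$ of $x$, and all others are at least $17\Delta$ away. Weights differ by at most a factor of 2, so the maximizers lie in that gadget, and their indices do not depend on its type. At every other $x$ the maximizers are outer centres, which are the same in both mixtures. So $\mu$ and $\mu'$ are MAP-equivalent.

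Since $D_1$ and $D_2$ are $p$-designs of equal size, the two mixing measures have the same moments up to degree $p$. They lie within radius $r=3305\Delta p/n$, and $er^2/p\le1/e$. Lemma 3 gives $d_{TV}\le e^{-p/2}\le\exp(-\kappa d^2/\Delta^2)$.

Finally, $\|u_i-u'_j\|\ge2\Delta$ for $i\ne j$. Within a gadget this follows from $\|\rho c-\rho'c'\|^2=(\rho-\rho')^2+\rho\rho'\|c-c'\|^2$, and between gadgets it is clear. So an output satisfying (1) for both mixtures must match each estimate to the same index in both. For an inner centre the two weights differ by a factor of 2, and no estimate is within $10\%$ of both. ■

## 4 Conclusion

We have shown that for uniform mixtures of unit Gaussians, polynomially many samples do not suffice in the worst case at separation $o(\sqrt{\ln k})$, even when the whole maximum-a-posteriori rule is known. In view of [Regev 17], the order of the threshold is the same with the oracle as without it.

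The exact sample complexity below the threshold remains open for equal weights. At constant separation Theorem 1 gives $k^{\Omega(\ln\ln k)}$. We do not know whether the larger bound of Theorem 2 also holds for equal weights, or whether the rigidity of Voronoi diagrams gives the learner a real saving there.

## References

[Alpers 07] Andreas Alpers & Robert Tijdeman. *The two-dimensional Prouhet–Tarry–Escott problem*. J. Number Theory, vol. 123, pages 403–412, 2007.

[Ash 85] Peter F. Ash & Ethan D. Bolker. *Recognizing Dirichlet tessellations*. Geometriae Dedicata, vol. 19, pages 175–206, 1985.

[Kwon 20] Jeongyeol Kwon & Constantine Caramanis. *The EM Algorithm gives Sample-Optimality for Learning Mixtures of Well-Separated Gaussians*. In COLT, 2020.

[Mahalanabis 11] Satyaki Mahalanabis. *Learning Mixtures of Gaussians with Maximum-a-posteriori Oracle*. In AISTATS, pages 489–497, 2011.

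[Manecke 20] Sebastian Manecke & Raman Sanyal. *Inscribable fans I: Inscribed cones and virtual polytopes*. arXiv preprint, 2020.

[Moitra 10] Ankur Moitra & Gregory Valiant. *Settling the Polynomial Learnability of Mixtures of Gaussians*. In FOCS, 2010.

[Qiao 22] Mingda Qiao, Guru Guruganesh, Ankit Singh Rawat, Avinava Dubey & Manzil Zaheer. *A Fourier Approach to Mixture Learning*. In NeurIPS, 2022. arXiv:2210.02415.

[Regev 17] Oded Regev & Aravindan Vijayaraghavan. *On Learning Mixtures of Well-Separated Gaussians*. In FOCS, 2017. arXiv:1710.11592.

[Schoenberg 03] Frederic P. Schoenberg, Thomas Ferguson & Cheng Li. *Inverting Dirichlet Tessellations*. The Computer Journal, vol. 46, 2003.

[Sloan 94] Ian H. Sloan & Stephen Joe. Lattice Methods for Multiple Integration. Oxford University Press, 1994.

[Wu 20] Yihong Wu & Pengkun Yang. *Optimal estimation of Gaussian mixtures via denoised method of moments*. Annals of Statistics, vol. 48, 2020.
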